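# Distribution-free Fully Online Matching over Long Horizons Reduces to a Single Agent, up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fully online matching on general weighted graphs, with known i.i.d. arrivals and hidden sojourn times of at most $N$ arrivals. For each type, the algorithm knows only a set that contains its sojourn distribution. The sets are arbitrary, except that each type is either known to leave at once or has mean sojourn time at least one. We characterize the optimal competitive ratio once the horizon exceeds a polynomial in $N$ and $1/\varepsilon$ that does not depend on the types or weights.

First, the ratio is within $\varepsilon$ of the optimal ratio for fully known distributions from the convex hulls of the sets. Second, it lies between $1/(R+4)-\varepsilon$ and $1/R+\varepsilon$, where $R$ is the worst prophet-to-gambler ratio of a single agent with such a distribution and i.i.d. offers. In particular, when only the means are known, the optimal ratio is $(1+o(1))\ln\ln N/\ln N$. These results place no limit on running time. For every horizon $T>N$, we also give an explicit reduction to the single-agent problem with ratio $(1-N/T)/(6R+2)$.

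*Key words:* Fully Online Matching, Distribution-free Algorithms, Random Horizon, Competitive Ratio

## 1. Introduction

In the online matching model of Karp et al. (1990), one side of the market is fixed in advance. In ride-sharing, kidney exchange and online games, every participant arrives over time, waits, and may leave without notice. A platform can usually estimate who arrives. It knows much less about how long they will wait, and what it knows varies.

**Ride-sharing.** A type may be an origin-destination pair. Most pairs are seen too rarely for their sojourn distributions to be estimated, although a mean may be predictable.

**Kidney Exchange.** A type is a medical profile. The program may know a median survival time, or only a list of candidate survival curves.

Li, Wang and Yan (henceforth LWY) proposed a distribution-free model for such markets. Types arrive i.i.d., and the algorithm knows only the mean sojourn time of each type. Their algorithm is 0.155-competitive when each variance is at most the mean. Their bound becomes vacuous as the variance grows.

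This raises two questions. How much is lost by not knowing the sojourn distributions? Given some partial information about them, what is the best possible competitive ratio? We answer both, for arbitrary type-by-type information, in the discrete model of LWY.

### 1.1. Our Contributions

As in LWY, sojourn times are bounded by a number $N$ that is small compared with the horizon $T$, and types that wait have mean at least one. Each type has an *ambiguity set* that contains its sojourn distribution. Let $c_T$ be the optimal competitive ratio. Let $c_T^{\rm kn}$ be the optimal ratio when the distributions are known and range over the convex hulls of the ambiguity sets. Items 1 to 3 assume that $T$ exceeds a polynomial in $N$ and $1/\varepsilon$.

1. **Not knowing the distributions costs exactly a convex hull.** We prove $c_T^{\rm kn}-\varepsilon\le c_T\le c_T^{\rm kn}$; see Theorems 2 and 3. Sets given by moment or quantile constraints are convex, so for them full knowledge does not improve the worst-case ratio. The required horizon is independent of the number of types. The result therefore holds even when no type is likely to appear twice.

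2. **The market is as hard as one agent, up to an additive 4.** Consider one agent who receives i.i.d. offers until a hidden random deadline. Let $R$ be the largest factor by which a prophet can beat this agent, over deadline distributions in the convex hulls. Theorem 5 shows that
$$\frac1{R+4}-\varepsilon\le c_T\le \frac1R+\varepsilon .$$

3. **Consequences.** If only the means are known, the optimal ratio is $(1+o(1))\ln\ln N/\ln N$; see Corollary 4. If also each variance is at most the squared mean, the ratio $1/4-\varepsilon$ is achievable; see Corollary 2.

4. **Short horizons.** For every $T>N$, an explicit distribution-free algorithm has ratio $(1-N/T)/(6R+2)$; see Theorem 6. For arbitrary known distributions, a pricing rule earns $(1-N/T)/2$ of the optimal online reward; see Corollary 3.

Our results concern information, and we do not claim polynomial running time.

### 1.2. Related Work

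Huang et al. (2020) introduced fully online matching with adversarial arrivals and no weights. Collina et al. (2020) and Aouad and Sarıtaç (2022) studied weighted markets with Poisson arrivals and exponential sojourn times. For that model, Arnosti et al. (2026) achieved the ratio $1/2$, which is optimal by Kessel et al. (2022). They leave general sojourn distributions open. Li et al. (2026) obtained 0.192 when the variance is at most the squared mean.

The single-agent problem is the prophet inequality with a random horizon, due to Hajiaghayi et al. (2007). Alijani et al. (2020) proved a factor of 2 for increasing hazard rates and a lower bound of $\Omega(\log N/\log\log N)$ in general. Giambartolomei et al. (2024) extended the factor of 2 to larger classes. Theorem 1 carries every such upper bound over to general graphs.

We use several known ideas:

- Algorithm 1 uses balanced prices (Samuel-Cahn 1984, Kleinberg and Weinberg 2012, Feldman et al. 2015). It is closest to the value-based policy of Arnosti et al. (2026), but its prices depend on age and its analysis does not use Poisson arrivals.
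- Reductions to one agent appear in Alaei (2014), and additive value functions in Rusmevichientong et al. (2020). To lose only an additive constant, Algorithm 2 lets an agent's value depend on the older agents but not on the younger ones.
- Lemma 7 is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). The additional difficulty here is that rare types may carry all the weight.

## 2. Preliminaries

There is a finite set $V$ of types, a distribution $p$ on $V$, and symmetric weights $w(x,y)\ge0$. At time $i=1,\dots,T$, agent $i$ arrives with type $X_i\sim p$ and sojourn time $S_i\sim F_{X_i}$ in $\{0,\dots,N\}$. Agents are independent, and $T>N$. Agent $i$ is *present* at times $i,\dots,i+S_i$. We write $\bar F(a)=\Pr[S\ge a]$, and $Y$ always denotes an independent draw from $p$.

At each time, the algorithm sees the new type and which unmatched agents are still present. It may then irrevocably match any pairs of present unmatched agents and collect their weights. For a profile $F=(F_x)$, let $\mathrm{OPT}_T(F)$ be the expected weight of the best matching in hindsight. Let $\mathrm{ON}_T(F)$ be the best expected reward of an online algorithm that knows $F$.

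**Information.** An *information structure* $\mathfrak F$ is a collection of nonempty sets of distributions on $\{0,\dots,N\}$. It contains $\{\delta_0\}$ and at least one other set. All distributions in the other sets have mean at least one. An *instance* consists of $(V,p,w)$ and a set $\mathcal F_x\in\mathfrak F$ for each type. A type is *impatient* if $\mathcal F_x=\{\delta_0\}$, and *patient* otherwise. The algorithm knows the instance and $T$, but not the true $F_x\in\mathcal F_x$. For example, known means correspond to grouping the distributions by their mean.

**Competitive ratio.** An algorithm is $c$-competitive on an instance if its expected reward is at least $c\,\mathrm{OPT}_T(F)$ for all $F\in\prod_x\mathcal F_x$. Let $c_T(\mathfrak F)$ be the infimum over instances of the best achievable $c$. Let $c_T^{\rm kn}(\mathfrak F)$ be the infimum of $\mathrm{ON}_T(G)/\mathrm{OPT}_T(G)$ over instances and $G\in\prod_x\operatorname{conv}\mathcal F_x$, with $0/0=1$.

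**Lemma 1.** *If $N<B\le T$, then $\mathrm{OPT}_T\ge\lfloor T/B\rfloor\mathrm{OPT}_B$. Moreover, $(B-N)Q_T\le(T+B)Q_B$ for both $Q=\mathrm{OPT}$ and $Q=\mathrm{ON}$.*

*Proof.* The first claim follows by using disjoint blocks. For the second, associate with each match the interval from its earlier arrival to the time it is made. Of the $T+B-1$ windows of $B$ consecutive integers that meet $[1,T]$, at least $B-N$ contain this interval. The matches contained in one window have expected weight at most $Q_B$. For $\mathrm{ON}$, this holds because an algorithm with horizon $B$ can simulate the agents before the window. □

## 3. Single-Agent Benchmark

An agent with hidden sojourn time $S\sim F$ receives i.i.d. offers $O_1,O_2,\dots\ge0$ from a finitely supported distribution $\nu$, independently of $S$. Define
$$\mathrm{Pro}(F,\nu)=\mathbb E\max_{1\le a\le S}O_a,\qquad \mathrm{Stop}(F,\nu)=\max_\tau\mathbb E[\bar F(\tau)O_\tau],\qquad R(F)=\sup_\nu\frac{\mathrm{Pro}(F,\nu)}{\mathrm{Stop}(F,\nu)}.$$
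Here $\tau$ ranges over stopping times of the offers, and an empty maximum is zero. Let $R(\mathfrak F)$ be the supremum of $R(G)$ over $G\in\operatorname{conv}\mathcal F$ and $\mathcal F\in\mathfrak F$.

Backward induction gives $\mathrm{Stop}(F,\nu)=U_0$, where
$$U_N=0,\qquad U_{a-1}=\mathbb E\max\{U_a,\bar F(a)O\}.\tag{1}$$
Since $z\le\pi+(z-\pi)^+$, every $\pi\ge0$ satisfies
$$\mathrm{Stop}(F,\nu)\le\pi+\sum_{a=1}^N\mathbb E(\bar F(a)O-\pi)^+.\tag{2}$$

For $b\in\mathbb R_{\ge0}^V$, let $\nu_x^b$ be the distribution of $(w(x,Y)-b_Y)^+$.

**Lemma 2.** *For every $b\ge0$, we have $\mathrm{OPT}_T\le T\sum_xp_x\big(b_x+\mathrm{Pro}(F_x,\nu_x^b)\big)$.*

*Proof.* For a match of $i<j$, charge $b_{X_j}$ to $j$ and $(w(X_i,X_j)-b_{X_j})^+$ to $i$. The second charge is at most the largest offer that $i$ sees while present. Each agent is matched at most once. □

## 4. Approximation Algorithms

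We first treat known distributions and then remove that knowledge.

### 4.1. Analysis for Known Distributions

We use two algorithms. The first pays for offsets $b$ that cover what an arriving agent gives up by not waiting. The second earns the full single-agent values after a further offset, which it pays for itself.

**Prices that depend on age.** For each type $x$, take a nondecreasing multiplier $k_x(a)\ge1$, defined wherever $\bar F_x(a)>0$, such that
$$\sum_{r=1}^m\frac{\bar F_x(a+r)}{\bar F_x(a)}\le k_x(a)\sum_{r=1}^m\bar F_x(r)\qquad\text{for all }m\ge1.\tag{3}$$
The choice $k_x=1/\bar F_x$ always qualifies. Given prices $\pi\ge0$, define the surplus
$$s(x,a,y)=\big(w(x,y)-k_x(a)\pi_x-\pi_y\big)^+,$$
with $s=0$ if $\bar F_x(a)=0$. Using independent agents $(X_a',S_a')$, set
$$H_r(y)=\max_{1\le a<r}\mathbf 1\{S_a'\ge a\}\,s(X_a',a,y),\qquad g_x(a,r)=\mathbb E\big(s(x,a,Y)-H_r(Y)\big)^+.$$
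The function $g_x$ is nonincreasing in both arguments. Choose $\pi$ so that
$$\pi_x=\sum_{r=1}^N\bar F_x(r)g_x(r,r)\qquad\text{for all }x.\tag{4}$$
The right side is a continuous self-map of $[0,N\max w]^V$, so Brouwer's theorem gives a solution. Averaging (4) over $x$ gives a telescoping sum:
$$\Gamma:=\sum_xp_x\pi_x=\sum_{r=1}^N\mathbb E[H_{r+1}(Y)-H_r(Y)]=\mathbb EH_{N+1}(Y).$$

**Algorithm 1.** At time $t$, find the present unmatched agent $i<t$ that maximizes $s(X_i,t-i,X_t)$. Match $i$ and $t$ if this surplus is positive.

**Lemma 3.** *Algorithm 1 earns at least $(T-N)\Gamma$ in expectation.*

*Proof.* For a set $A$ of agents, let $f_t(A)$ be the maximum of $s(X_i,t-i,X_t)$ over $i\in A$ with $1\le t-i\le S_i$. Let $A_\tau$ consist of all agents, including future ones, that have not been matched by the end of time $\tau$. Put $\Phi_\tau=\sum_{t>\tau}f_t(A_\tau)$. Then $\mathbb E\Phi_0\ge(T-N)\Gamma$ and $\Phi_T=0$. It suffices to show that the expected reward at time $\tau$ is at least $\mathbb E[\Phi_{\tau-1}-\Phi_\tau]$.

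If no match is made, then $\Phi_{\tau-1}=\Phi_\tau$. Otherwise, suppose $\tau$ has type $y$ and is matched to $i$, of type $x$ and age $a$. The reward is $f_\tau(A_{\tau-1})+k_x(a)\pi_x+\pi_y$. Since $A_\tau$ contains all future agents,
$$\Phi_{\tau-1}-\Phi_\tau\le f_\tau(A_{\tau-1})+\sum_{j\in\{i,\tau\}}\sum_{t>\tau}\Big(f_t(\{j\})-f_t(\{\tau+1,\dots,t-1\})\Big)^+.$$
Condition on the observations up to time $\tau$. By (4), the term $j=\tau$ has expectation at most $\pi_y$. The term $j=i$ has expectation at most
$$\sum_{r\ge1}\frac{\bar F_x(a+r)}{\bar F_x(a)}g_x(a+r,r)\le\sum_{r\ge1}\frac{\bar F_x(a+r)}{\bar F_x(a)}g_x(r,r)\le k_x(a)\pi_x.$$
The last step uses (3), (4) and summation by parts, as $g_x(r,r)$ is nonnegative and nonincreasing. □

For the rest of Section 4.1, take $k_x=1/\bar F_x$ and set $b_y=2\pi_y+\mathbb EH_{N+1}(y)$. Then $\sum_yp_yb_y=3\Gamma$.

**Lemma 4.** *For every $x$, we have $\mathrm{Stop}(F_x,\nu_x^b)\le b_x$.*

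*Proof.* We have $b_y\ge\pi_y+\mathbb EH_a(y)$ for $a\le N$. By (2), Jensen's inequality and (4),
$$\mathrm{Stop}(F_x,\nu_x^b)\le\pi_x+\sum_a\bar F_x(a)\sum_yp_y\big(s(x,a,y)-\mathbb EH_a(y)\big)^+\le2\pi_x.\qquad\square$$

**Values ordered by seniority.** The second algorithm also tracks the departures of matched agents. It cannot see them, so it draws them from their conditional distributions. This leaves the law of the process unchanged, and we argue as if all departures were observed.

Let $n=T-N$. For $t\ge i$, let $\mathcal G_{i,t}$ be generated by $X_l$ and $\min(S_l,t-l)$ for $l\le i$. For $i=1,\dots,n$ in turn, we define a value $J_i$, a bid $\beta_i$ and a running maximum $M_i$. Set $M_0=0$, and $J_i(t)=0$ for $t\ge i+N$. Working backward over $t>i$, set
$$\beta_i(t,y)=\mathbf 1\{S_i\ge t-i\}\big(w(X_i,y)-b_y-J_i(t)\big)^+,\qquad M_i(t,y)=\max_{l\le i}\beta_l(t,y),$$
$$J_i(t-1)=\mathbb E\Big[J_i(t)+\sum_yp_y\big(\beta_i(t,y)-M_{i-1}(t,y)\big)^+\,\Big|\,\mathcal G_{i,t-1}\Big].\tag{5}$$
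Agents $i>n$ have zero values and bids. These quantities do not depend on the matches made, and those with index $i$ do not depend on agents after $i$. Also, $J_i(t)=0$ once $i$ has left. Put $\Delta=\frac1n\sum_{i\le n}\mathbb EJ_i(i)$.

**Algorithm 2.** At time $t$, find the unmatched agent $i<t$ with the largest bid $\beta_i(t,X_t)$. Match $i$ and $t$ if this bid is positive.

**Lemma 5.** *Algorithm 2 earns at least $n\Delta$ in expectation.*

*Proof.* We first show that $J_i(i)\le b_{X_i}$. Let $X_i=x$, and let $U_a$ solve (1) for $(F_x,\nu_x^b)$. The expression inside the expectation in (5) is at most
$$\mathbf 1\{S_i\ge t-i\}\sum_yp_y\max\{J_i(t),\,w(x,y)-b_y\}.$$
Backward induction therefore gives $J_i(i+a)\le U_a/\bar F_x(a)$ on $\{S_i\ge a\}$. Taking $a=0$ and applying Lemma 4 proves the claim.

Let $W_t$ be the set of agents $i\le t$ that are unmatched after time $t$, and let $\Psi_t=\sum_{i\in W_t}J_i(t)$. A match of $i$ and $t$ earns $\beta_i(t,X_t)+J_i(t)+b_{X_t}$, and $b_{X_t}\ge J_t(t)$. So whether or not a match is made, the reward $\rho_t$ at time $t$ satisfies
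$$\begin{aligned}\rho_t+\Psi_t&\ge J_t(t)+\sum_{i\in W_{t-1}}J_i(t)+\max_{i\in W_{t-1}}\beta_i(t,X_t)\\&\ge J_t(t)+\sum_{i\in W_{t-1}}\Big[J_i(t)+\big(\beta_i(t,X_t)-M_{i-1}(t,X_t)\big)^+\Big].\end{aligned}$$
Condition on the history through time $t-1$, which determines $W_{t-1}$. By (5) and the independence of the agents, the bracket has conditional expectation $J_i(t-1)$. Hence $\mathbb E[\rho_t+\Psi_t]\ge\mathbb E[J_t(t)+\Psi_{t-1}]$. Sum over $t$ and use $\Psi_0=\Psi_T=0$. □

**Lemma 6.** *There is $d\ge0$ with $\sum_yp_yd_y=\Delta$ and $\sum_xp_x\mathrm{Stop}(F_x,\nu_x^{b+d})\le\Delta$.*

*Proof.* Let $e_t(y)=\mathbb E\max_{i<t}\beta_i(t,y)$ and $d_y=\frac1n\sum_{t\le T}e_t(y)$. By (5),
$$\mathbb EJ_i(i)=\sum_{t>i}\sum_yp_y\,\mathbb E[M_i(t,y)-M_{i-1}(t,y)].$$
Summing over $i$ gives $\sum_yp_yd_y=\Delta$.

Fix $i\le n$ and $x$, and let $j_a=\mathbb E[J_i(i+a)\mid X_i=x]$. At time $t=i+a$, on $\{X_i=x\}$,
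$$\big(\beta_i(t,y)-M_{i-1}(t,y)\big)^+\ge\mathbf 1\{S_i\ge a\}\big(w(x,y)-b_y-M_{i-1}(t,y)\big)-J_i(t).$$
The left side is nonnegative. The variable $M_{i-1}(t,y)$ is independent of $(X_i,S_i)$ and has mean at most $e_t(y)$. Therefore (5) implies
$$j_{a-1}\ge\mathbb E\max\Big\{j_a,\ \bar F_x(a)\big(w(x,Y)-b_Y-e_{i+a}(Y)\big)\Big\},\qquad j_N=0.$$
Thus $j_0$ is at least the payoff of every stopping rule for these rewards.

Take an optimal rule for $(F_x,\nu_x^{b+d})$ that stops only on positive offers. Let $z(a,y)$ be the probability that it stops at step $a$ on type $y$. Then
$$\mathbb E[J_i(i)\mid X_i=x]\ge\sum_{a,y}z(a,y)\bar F_x(a)\big(w(x,y)-b_y-e_{i+a}(y)\big).$$
Average over $i\le n$. Since $\frac1n\sum_ie_{i+a}(y)\le d_y$, the right side averages to at least $\mathrm{Stop}(F_x,\nu_x^{b+d})$. Finally, average over $x$. □

**Theorem 1.** *For any known profile $F$, let $R=\max_xR(F_x)$. The better of Algorithms 1 and 2 earns at least $\dfrac{1-N/T}{R+4}\,\mathrm{OPT}_T(F)$.*

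*Proof.* Lemma 2 with offsets $b+d$, together with Lemma 6, gives $\mathrm{OPT}_T\le T(3\Gamma+\Delta+R\Delta)$. By Lemmas 3 and 5, one of the algorithms earns at least $(T-N)\max\{\Gamma,\Delta\}$. □

### 4.2. Analysis for Unknown Distributions

Fix an instance and $\varepsilon\in(0,1)$. Set
$$B=\lceil6N/\varepsilon\rceil,\qquad L=\big\lceil(6B^4/\varepsilon)^4\ln(N+1)\big\rceil,\qquad T_0(N,\varepsilon)=3(L+5)B/\varepsilon,$$
and let $\eta=\sqrt{\ln(N+1)/L}$. Let $\hat w(x,y)$ equal $w(x,y)$ if $x$ is patient and $0$ otherwise. Let $\bar w=\sum_{x,y}p_xp_y\hat w(x,y)$.

By the minimax theorem, it will suffice to handle a profile $F$ drawn from a known, finitely supported prior on $\prod_x\mathcal F_x$. Such a prior makes the sojourn times dependent. A short period of observation removes most of the dependence, even if it does not reveal $F$.

Let $Z_1,\dots,Z_L$ be the types and sojourn times in the first $L$ batches of $B$ agents. Draw $m$ uniformly from $\{0,\dots,L-1\}$, and put
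$$Z=(m,Z_1,\dots,Z_m),\qquad G_x=\mathbb E[F_x\mid Z]\in\operatorname{conv}\mathcal F_x.$$
We write $\mathcal L$ for a law and $\mathrm{TV}$ for total variation distance.

**Lemma 7.** *Let $\sigma$ be the sojourn times of one or two new agents with prescribed types. Let $(X,S)$ describe at most $B$ further new agents with i.i.d. types. Then*
$$\mathbb E\,\mathrm{TV}\big(\mathcal L(\sigma,S\mid X,Z),\ \mathcal L(\sigma\mid Z)\otimes\mathcal L(S\mid X,Z)\big)\le\eta.$$

*Proof.* All agents are independent given $F$, so a new batch is exchangeable with $Z_{m+1}$. The chain rule for mutual information gives
$$I(\sigma;X,S\mid Z)\le\frac1L\sum_{l=0}^{L-1}I(\sigma;Z_{l+1}\mid Z_1,\dots,Z_l)\le\frac{2\ln(N+1)}L.$$
Since $X$ is independent of $(\sigma,Z)$, the left side equals $I(\sigma;S\mid X,Z)$. Apply Pinsker's and Jensen's inequalities. □

The bound holds for every prescribed type, however rare. Two rare types may still depend on each other. Call $x$ and $y$ *tied* if, given $Z$, the sojourn times of two new agents of these types have a joint law at distance more than $\sqrt\eta$ from $G_x\otimes G_y$. Lemma 7 and Markov's inequality give
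$$\Pr[x\text{ and }Y\text{ are tied}]\le\sqrt\eta\qquad\text{for every }x.\tag{6}$$

**Algorithm 3** (for a given prior).

1. Make no matches for $LB+N$ steps. Compute $G$ and an optimal deterministic algorithm $A_G$ for the known profile $G$ and horizon $B$.
2. Divide the remaining time into blocks of length $B$, and run $A_G$ separately on each.
3. If an arriving agent's type is tied with that of an earlier agent in its block, stop $A_G$ before it acts. Match the newcomer to such an agent if one is present and unmatched. Make no further matches in this block.

Consider one block, with types $X_1,\dots,X_B$. Let $P$ be the law of its sojourn times given $(X,Z)$, and let $\tilde P=\bigotimes_iG_{X_i}$.

**Lemma 8.** $\mathbb E\,\mathrm{OPT}_B(G)\ge\mathbb E\,\mathrm{OPT}_B(F)-B^2\eta\bar w$.

*Proof.* Let $P_i$ draw $S_1,\dots,S_i$ from $P$ and the other sojourn times independently from $G$. Then $P_B=P$ and $P_0=\tilde P$. The laws $P_i$ and $P_{i-1}$ have the same marginal on the coordinates other than $i$. Their distance $\delta_i$ depends only on $(X_1,\dots,X_i,Z)$. By Lemma 7, $\mathbb E[\delta_i\mid X_i,X_j]\le\eta$ for $j>i$.

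Replacing $S_i$ by zero lowers the hindsight optimum by an amount in $[0,\sum_{j>i}\hat w(X_i,X_j)]$. So its expectations under $P_i$ and $P_{i-1}$ differ by at most $\delta_i\sum_{j>i}\hat w(X_i,X_j)$. This has mean at most $B\eta\bar w$. Sum over $i$. □

**Lemma 9.** *In each block, Algorithm 3 earns at least $\mathbb E\,\mathrm{ON}_B(G)-B^4\sqrt\eta\,\bar w$ in expectation.*

*Proof.* Fix $i<j$ and condition on $X_i=x$ and $X_j=y$. We compare the probability that Algorithm 3 matches $i$ and $j$ under $P$ with the probability that $A_G$ does so under $\tilde P$.

Let $D$ be the distance between $P$ and $\mathcal L(S_i,S_j\mid X,Z)\otimes\bigotimes_{l\ne i,j}G_{X_l}$. Apply Lemma 7 first to the pair $(i,j)$, and then to the remaining agents one at a time, conditioning on the type of each. The triangle inequality gives $\mathbb ED\le B\eta$.

Every pair of positions other than $\{i,j\}$ contains an unconditioned type. By (6), some such pair is tied with probability at most $B^2\sqrt\eta/2$. Fix $(X,Z)$ for which none is tied.

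- If $x$ and $y$ are not tied, Algorithm 3 follows $A_G$ throughout, and $\mathrm{TV}(P,\tilde P)\le D+\sqrt\eta$.
- If they are tied, Algorithm 3 matches $i$ and $j$ exactly when $i$ is present at time $j$ and $A_G$ has not matched it earlier. This event contains the event that $A_G$ matches $i$ and $j$. It does not depend on $S_j$, so its probabilities under $P$ and $\tilde P$ differ by at most $D$.

The probability of matching $i$ and $j$ thus drops by at most $B^2\sqrt\eta/2+\sqrt\eta+B\eta\le2B^2\sqrt\eta$. Multiply by $p_xp_y\hat w(x,y)$ and sum over $x$, $y$ and $i<j$. □

**Theorem 2.** *Let $T\ge T_0(N,\varepsilon)$. For any instance, let*
$$c=\inf\Big\{\mathrm{ON}_T(G)/\mathrm{OPT}_T(G):G\in\prod\nolimits_x\operatorname{conv}\mathcal F_x\Big\}.$$
*Some randomized algorithm that does not know $F$ is $(c-\varepsilon)$-competitive on this instance.*

*Proof.* We may assume $c>\varepsilon$. By Lemma 1, every such $G$ satisfies
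$$\mathrm{ON}_B(G)\ge(c-N/B-2B/T)\,\mathrm{OPT}_B(G).$$
A patient type has $\bar F_x(1)\ge1/N$. A block contains at least $N$ disjoint pairs of consecutive agents, so $\mathrm{OPT}_B(F)\ge\bar w$. By Lemmas 8 and 9, each block therefore earns at least
$$(c-N/B-2B/T-2B^4\sqrt\eta)\,\mathbb E\,\mathrm{OPT}_B(F).$$
There are at least $T/B-L-2$ blocks. Applying Lemma 1 again, the total is at least
$$\Big(c-\frac{2N}B-2B^4\sqrt\eta-\frac{(L+5)B}T\Big)\mathbb E\,\mathrm{OPT}_T(F)\ge(c-\varepsilon)\,\mathbb E\,\mathrm{OPT}_T(F).$$

There are finitely many deterministic algorithms. By the minimax theorem, for each finite set of profiles some mixture of them earns at least $(c-\varepsilon)\mathrm{OPT}_T(F)$ on every profile $F$ in the set. Each profile imposes a closed condition on the compact simplex of mixtures. Hence one mixture works for all profiles. □

### 4.3. Specific Distributions

**Corollary 1.** *As $N\to\infty$, all distributions on $\{0,\dots,N\}$ satisfy $R(F)\le(1+o(1))\ln N/\ln\ln N$. Hence $c_T(\mathfrak F)\ge(1-o(1))\ln\ln N/\ln N$ for every $\mathfrak F$ and $T\ge T_0(N,1/N)$.*

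*Proof.* Let $\pi=\mathrm{Stop}(F,\nu)$ and $h(a)=\mathbb E(\bar F(a)O-\pi)^+$. The function $h$ is nonincreasing, and (1) gives $\sum_ah(a)\le\pi$. For an integer $K\ge2$, let $I_j=\{K^j,\dots,K^{j+1}-1\}$ for $0\le j\le\log_KN$. Then
$$\mathrm{Pro}(F,\nu)\le\sum_j\bar F(K^j)\,\mathbb E\max_{a\in I_j}O_a\le\sum_j\big(\pi+|I_j|h(K^j)\big)\le(\log_KN+1+2K)\pi.$$
The last step uses $|I_0|h(1)\le K\pi$ and $|I_j|h(K^j)\le K\sum_{a\in I_{j-1}}h(a)$. Take $K=\lceil\ln N/(\ln\ln N)^2\rceil$ and apply Theorems 1 and 2. □

**Corollary 2.** *Suppose each mean $D_x$ is known and each variance is at most $D_x^2$. Then $c_T\ge1/4-\varepsilon$ for $T\ge T_0(N,\varepsilon/2)$.*

*Proof.* These sets are convex, so by Theorem 2 it suffices to achieve $(1-N/T)/4$ for known distributions. Fix a patient type. Let $\mu(a)=\mathbb E[S\mid S\ge a]\ge D$ and $k(a)=1+\mu(a)/D$.

The left side of (3) is at most $\min\{m,\mu\}$, where $\mu=\mu(a)$. The concave function $\phi(m)=\mathbb E\min\{S,m\}$ satisfies
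$$\phi(\mu)\ge D-\frac{\mathbb ES^2}{4\mu}\ge\frac{D\mu}{D+\mu}.$$
Thus $\phi(m)\ge\min\{m,\mu\}/k(a)$, which proves (3).

Let $Q$ be the nonincreasing quantile function of $S$. Then $\mu(Q(u))\le\frac1u\int_0^uQ$. By Cauchy-Schwarz,
$$\mathbb E\mu(S)\le\int_0^1Q(v)\ln(1/v)\,dv\le2D.$$
In the hindsight optimum, charge each matched agent $i$ the amount $k_{X_i}(S_i)\pi_{X_i}$, and charge each surplus to the later agent of its match. Since $\mathbb Ek(S)\le3$, we get $\mathrm{OPT}_T\le4T\Gamma$. Apply Lemma 3. □

**Corollary 3.** *For any known profile, Algorithm 1 with $k_x=1/\bar F_x$ earns at least $(1-N/T)\mathrm{ON}_T/2$. This remains true if the benchmark sees all arriving types, but no sojourn times, in advance.*

*Proof.* If the benchmark matches $i$ at age $a$, charge it $\pi_{X_i}/\bar F_{X_i}(a)$. The uncovered weight is at most the sum of the largest surpluses of the arrivals, which has mean at most $T\Gamma$.

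Fix all randomness except $S_i$. Let $a$ be the age, if any, at which $i$ is matched when $S_i$ takes its largest possible value. Then $i$ is matched exactly when $S_i\ge a$, and always at age $a$. Its expected charge is therefore at most $\pi_{X_i}$. So the benchmark earns at most $2T\Gamma$, and Lemma 3 applies. □

## 5. Hardness Results

We now show that neither the convex hull nor the single-agent ratio can be avoided.

**Theorem 3.** *For every $T$, we have $c_T(\mathfrak F)\le c_T^{\rm kn}(\mathfrak F)$.*

*Proof.* Fix an instance and $G\in\prod_x\operatorname{conv}\mathcal F_x$. Split each type $x$ into $q$ equally likely copies with the same weights and ambiguity set. Independently for each copy, draw a distribution from a finite mixture over $\mathcal F_x$ whose average is $G_x$.

With probability at least $1-T^2/q$, no copy arrives twice. Given any sequence of distinct copies, the sojourn times are independent with laws $G$. An algorithm for the split instance can be run on the original by attaching random copy labels. If it is $c$-competitive, coupling the two inputs gives
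$$\mathrm{ON}_T(G)\ge c\,\mathrm{OPT}_T(G)-2T^3\max w/q.$$
Let $q\to\infty$. □

**Theorem 4.** *We have $c_T^{\rm kn}(\mathfrak F)\le\dfrac T{(T-N)R(\mathfrak F)}$.*

*Proof.* Fix $\mathcal F\in\mathfrak F$, $G\in\operatorname{conv}\mathcal F$ and $\nu$. We use the following instance:

- One special type has probability $\delta$ and sojourn distribution $G$.
- For each offer value $o$, one impatient type has probability $(1-\delta)\nu(o)$ and weight $o$ with the special type.
- All other weights are zero.

For each special agent, an online algorithm induces a stopping rule on i.i.d. offers dominated by $\nu$. Hence $\mathrm{ON}_T\le\delta T\,\mathrm{Stop}(G,\nu)$. Counting only inputs with exactly one special agent gives $\mathrm{OPT}_T\ge(T-N)\delta(1-\delta)^{T-1}\mathrm{Pro}(G,\nu)$. Let $\delta\to0$. □

Theorems 1 to 4 together give our main result.

**Theorem 5.** *For every information structure $\mathfrak F$, $\varepsilon\in(0,1)$ and $T\ge T_0(N,\varepsilon/2)$,*
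$$c_T^{\rm kn}(\mathfrak F)-\varepsilon\le c_T(\mathfrak F)\le c_T^{\rm kn}(\mathfrak F)\qquad\text{and}\qquad\frac1{R(\mathfrak F)+4}-\varepsilon\le c_T(\mathfrak F)\le\frac1{R(\mathfrak F)}+\varepsilon.$$

The next result settles the model of LWY without a variance condition. Its construction follows those of Hajiaghayi et al. (2007) and Alijani et al. (2020).

**Corollary 4.** *Allow patient types to have any distribution on $\{0,\dots,N\}$ with mean at least one, and let $T\ge T_0(N,1/N)$. As $N\to\infty$, the optimal ratio is $(1+o(1))\ln\ln N/\ln N$. This holds whether the algorithm knows the distributions, only their means, or only which types are patient.*

*Proof.* By Corollary 1 and Theorems 3 and 4, it suffices to find such an $F$ with $R(F)\ge(1-o(1))\ln N/\ln\ln N$. Let
$$q=\lceil\ln\ln N\rceil,\qquad K=q^3\lceil\ln N\rceil,\qquad m=\lfloor\log_KN\rfloor.$$
Let $S$ take the values $K^0,\dots,K^m$, with $\bar F(K^j)=q^{-j}$. Let an offer equal $q^j$ with probability $q/K^j$ for $1\le j\le m$, and zero otherwise.

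When $S=K^j$ with $j\ge1$, the offer $q^j$ appears with probability at least $1-e^{-q}$. Thus $\mathrm{Pro}\ge m(1-1/q)(1-e^{-q})$. By (2) with $\pi=1$,
$$\mathrm{Stop}\le1+\sum_{j=0}^{m-1}K^j\sum_{l>j}q^{l-j}\frac q{K^l}\le1+\frac{2mq^2}K\le1+\frac2q.$$
Finally, $m=(1-o(1))\ln N/\ln\ln N$. □

## 6. Extending the Analysis to Short Horizons

The polynomial $T_0$ has high degree, and Theorem 2 applies the minimax theorem to the whole market. If we accept a constant-factor loss, it is enough to solve single-agent problems, with no observation period. Write $R=R(\mathfrak F)$.

A *monotone rule* accepts the first offer that strictly exceeds a nonnegative, nondecreasing function of age. To *thin* the offers is to replace each by zero independently with probability $1/2$.

**Lemma 10.** *For every $\mathcal F\in\mathfrak F$ and $\nu$, some mixture of monotone rules earns at least $\mathrm{Pro}(F,\nu)/(3R)$ from the thinned offers, for all $F\in\mathcal F$.*

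*Proof.* For $G\in\operatorname{conv}\mathcal F$, choose $\pi$ with $\pi=\frac12\sum_a\mathbb E(\bar G(a)O-\pi)^+$. The thresholds $\pi/\bar G(a)$ earn
$$\pi\Pr[\tau\le N]+\frac12\sum_a\Pr[\tau\ge a]\,\mathbb E(\bar G(a)O-\pi)^+\ge\pi.$$
By (2), $\mathrm{Pro}(G,\nu)\le3R\pi$. Both $\mathrm{Pro}$ and the payoff of a fixed rule are linear in $G$, and only finitely many monotone rules differ on the support of $\nu$. The minimax argument of Theorem 2 completes the proof. □

**Algorithm 4.** Each agent becomes a *waiter* or a *taker* by a fair coin. Let $n=T-N$, and ignore waiters that arrive after time $n$. At time $t$:

1. For each $y$, let $b^t_y$ be the largest $w(X_i,y)$ among present, unretired waiters $i<t$ that would now accept a taker of type $y$. Set $b_y^t=0$ if there is none.
2. If $t$ is a waiter of type $x$, it stores $b^t$ and draws a rule from Lemma 10 for $(\mathcal F_x,\nu_x^{b^t})$.
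3. If $t$ is a taker of type $y$, it offers $(w(X_i,y)-b_y^i)^+$ to each present, unretired waiter $i$. Match it to the accepting waiter of largest weight, and retire all accepting waiters.

**Theorem 6.** *For every $T>N$, Algorithm 4 is $\dfrac{1-N/T}{6R+2}$-competitive.*

*Proof.* Let $\mathrm{ALG}$ be its expected reward, and put $b=\frac1n\sum_{t\le n}\mathbb Eb^t$. A taker of type $y$ earns $b_y^t$, so $\mathrm{ALG}\ge\frac n2\sum_yp_yb_y$.

Suppose waiters $i<j$ both accept a taker of type $y$. By monotonicity, $i$ would also have accepted that type at time $j$. Hence $b_y^j\ge w(X_i,y)$. The accepted offers therefore telescope to at most the weight of the match.

Each waiter faces independent thinned offers, and $b^i$ is independent of agent $i$ and all later agents. Lemma 10 and the convexity of $\mathrm{Pro}(F_x,\nu_x^b)$ in $b$ give
$$\mathrm{ALG}\ge\frac n{6R}\sum_xp_x\mathrm{Pro}(F_x,\nu_x^b).$$
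Combine the two bounds with Lemma 2. □

## 7. Conclusions and Future Work

For bounded sojourn times and long horizons, partial information about the sojourn distributions affects the optimal competitive ratio only through its convex hull. The reciprocal of that ratio is determined by a single-agent stopping problem, up to an additive 4.

Some additive gap is necessary. Deterministic sojourn times in $\{0,1\}$ have $R=1$, while the hardness example of LWY bounds their ratio by $2/3$. The worst long-run gap therefore lies between $1/2$ and $4$, and we leave its value open. It also remains open whether the guarantee of Theorem 5 can be attained in polynomial time, or with a horizon linear in $N$.

## References

Alaei, S. 2014. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing* 43(2).

Alijani, R., S. Banerjee, S. Gollapudi, K. Munagala, K. Wang. 2020. Predict and match: Prophet inequalities with uncertain supply. arXiv:2001.06779.

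Aouad, A., Ö. Sarıtaç. 2022. Dynamic stochastic matching under limited time. *Operations Research* 70(4).

Arnosti, N., R. Niazadeh, P. Nuti, F. Simon. 2026. Dynamic matching with abandonment: Optimal guarantees via static priority policies. arXiv:2610.12991.

Collina, N., N. Immorlica, K. Leyton-Brown, B. Lucier, N. Newman. 2020. Dynamic weighted matching with heterogeneous arrival and departure rates. *WINE*.

Feldman, M., N. Gravin, B. Lucier. 2015. Combinatorial auctions via posted prices. *SODA*.

Giambartolomei, G., F. Mallmann-Trenn, R. Saona. 2024. IID prophet inequality with random horizon: Going beyond increasing hazard rates. arXiv:2407.11752.

Hajiaghayi, M. T., R. Kleinberg, T. Sandholm. 2007. Automated online mechanism design and prophet inequalities. *AAAI*.

Huang, Z., N. Kang, Z. G. Tang, X. Wu, Y. Zhang, X. Zhu. 2020. Fully online matching. *Journal of the ACM* 67(3).

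Karp, R. M., U. V. Vazirani, V. V. Vazirani. 1990. An optimal algorithm for on-line bipartite matching. *STOC*.

Kessel, K., A. Shameli, A. Saberi, D. Wajc. 2022. The stationary prophet inequality problem. *EC*.

Kleinberg, R., S. M. Weinberg. 2012. Matroid prophet inequalities. *STOC*.

Li, Z., H. Wang, Z. Yan (LWY). A distribution-free algorithm for fully online matching with stochastic arrivals and departures. Manuscript.

Li, Z., H. Wang, Z. Yan. 2026. Fully online matching with general stochastic arrivals and departures. Guarantee quoted from Arnosti et al. (2026).

Montanari, A. 2008. Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19(4).

Raghavendra, P., N. Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Rusmevichientong, P., M. Sumida, H. Topaloglu. 2020. Dynamic assortment optimization for reusable products with random usage durations. *Management Science* 66(7).

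Samuel-Cahn, E. 1984. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability* 12(4).
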